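# The Discrepancy Principle for Anisotropic Total Variation Denoising Is Nearly Optimal for Every Planar Image

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study denoising by minimizing the anisotropic total variation under a discrepancy constraint. Two models are treated: multiplicative Gamma noise with an I-divergence constraint and a bounded dynamic range, and additive Gaussian noise with the Rudin–Osher–Fatemi constraint. Consider any image on a large dyadic square grid with $n$ pixels, and let $\sigma$ be the noise level. We prove that, with high probability, the squared error of the constrained minimizer is at most a power of $\log n$ times the sum of $\sigma^2\sqrt n$ and the smallest squared error over all regularization parameters. No regularity of the image is assumed. For Gaussian noise we show that the additive term cannot be removed, and that in three dimensions the statement fails by a power of $n$. The proof rests on an instability property of the level lines of the reconstruction.

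## 1 Introduction

Morozov's discrepancy principle [13] selects the regularization parameter so that the misfit of the reconstruction equals the misfit expected from the noise. In imaging it is as old as total variation regularization, since Rudin, Osher and Fatemi [15] posed their model with a constraint on the residual. Its convex form is

$$\operatorname*{argmin}_x\{TV(x)\ \text{ subject to }\ \|b-x\|^2\le n\sigma^2\}.\tag{1}$$

For Poisson data a discrepancy principle based on the I-divergence $D$ was proposed in [2]. Teuber, Steidl and Chan [18] analyzed, for general seminorms, the problem

$$\operatorname*{argmin}_{x>0}\{TV(x)\ \text{ subject to }\ D(b,x)\le\tau\}.\tag{2}$$

Their algorithm also produces a parameter $\lambda$ for which the solution coincides with

$$x_\lambda:=\operatorname*{argmin}_{x>0}\{TV(x)+\lambda D(b,x)\}.\tag{3}$$

For multiplicative Gamma noise of shape $K$ they derived the bound

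$$\tau=(\psi(K+1)-\log K)\sum_i b_i,\tag{4}$$

where $\psi$ is the digamma function.

This value is an unbiased estimate of the expected misfit of the true image $\theta$. It does not follow that the resulting $\lambda$ is good. In the Gaussian case,

$$\|b-x\|^2-\|b-\theta\|^2=\|x-\theta\|^2-2\langle b-\theta,x-\theta\rangle .$$

So the principle increases the regularization until the error matches twice its correlation with the noise, and this correlation may be far larger than the best attainable error. For quadratic penalties the principle is known to be suboptimal [8].

In this paper we show that for anisotropic total variation in the plane the correlation is always controlled by the error. Let $\hat x$ solve (1) for Gaussian noise, or (2) and (4) for Gamma noise with $\sigma^2=1/K$ and gray values in a fixed interval $[1,\Lambda]$. For every image on a sufficiently large dyadic square grid we prove that, with probability at least $1-1/n$,

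$$\|\hat x-\theta\|^2\le(\log n)^{C_0}\Big(\inf_{\lambda>0}\|x_\lambda-\theta\|^2+\sigma^2\sqrt n\Big).\tag{5}$$

The competing $\lambda$ may depend on both the image and the realization of the noise. The exponent $C_0$ is absolute but large, so (5) is a statement about orders of magnitude.

Earlier guarantees bound the error in terms of a prescribed measure of complexity. Hütter and Rigollet [11] use the total variation or the number of jumps of an approximating image, and nearly matching minimax bounds are given in [16]. Chatterjee and Goswami [5] show that a version of (1) nearly attains the minimax rate on total variation balls. They and Zhang [19] also obtain sharp rates of tuned estimators for images that are constant on rectangles. Comparisons of a discrepancy rule with the best parameter for each individual signal are known for spectral cut-off [3], where a term of order $\sqrt n$ appears as well. We know of no such result for total variation.

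Several of our tools have precedents. Haar coefficients were bounded by the total variation in [6]. For sets and Gaussian noise, the first estimate in (6) below is proved in [19] with the sharp logarithm. The comparison of a noise gain with a boundary cost goes back to Imry and Ma [12] and Aizenman and Wehr [1]. Fluctuations of random minimal surfaces are obtained by shifting the environment in [7], and the regularity of almost minimal random curves is studied in [14]. The difficulty here is that the background image and the parameter are arbitrary.

Section 2 collects notation and basic relations. Section 3 bounds the Haar coefficients of a strongly regularized solution by its error. Section 4 shows that weak regularization is never much better. We prove (5) in Section 5, give two examples on its limits in Section 6, and conclude in Section 7. Two geometric lemmata are deferred to the Appendix.

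## 2 Notation and Basic Relations

### 2.1 Notation

Let $N$ be a power of two and $n=N^2$. Images are functions on the unit squares (pixels) of $\Omega=[0,N]^2$, extended by zero. We set

$$TV(x):=\sum_{i\sim j}|x_i-x_j|,$$

where the sum runs over pairs of pixels of $\Omega$ with a common side. We write $\bar x$ for the mean of $x$, $\|\cdot\|$ for the $L^2$-norm, and $\|\cdot\|_U$ for its restriction to $U$. Further, $|U|$ is the area of $U$, and $rU$ is the concentric dilation of a rectangle $U$ by the factor $r$.

We consider two models.

* **(M)** Here $\theta\in[1,\Lambda]^n$ and $b_i=\theta_iV_i$, with independent Gamma variables $V_i$ of mean $1$ and shape $K\ge1$. We put $\sigma=K^{-1/2}$, $\xi=(V-1)/\sigma$ and $D(b,x)=\sum_i(b_i\log(b_i/x_i)-b_i+x_i)$. The bound $\tau$ is given by (4).
* **(A)** Here $\theta\in\mathbb R^n$ and $b=\theta+\sigma\xi$, with independent standard normal $\xi_i$. In (2) and (3) we drop positivity and read $D(b,x)=\frac12\|b-x\|^2$ and $\tau=n\sigma^2/2$.

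If $\tau<D(b,\bar b)$, then (2) has a unique solution $\hat x$. It satisfies $D(b,\hat x)=\tau$ and equals $x_\lambda$ for some $\lambda>0$. See [18, Theorems 3.2 and 3.4] for (M); for (A) this is classical, cf. [4]. If $\tau\ge D(b,\bar b)$, we select the solution $\hat x=\bar b$, which equals $x_\lambda$ for all small $\lambda$.

Throughout, $L:=\log n$, and $n$ is sufficiently large depending only on $\Lambda$. Constants $c,C>0$ depend at most on $\Lambda$. We write $X\lesssim Y$ if $X\le L^pY$ for an absolute exponent $p$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL^2}$. The intersection of polynomially many such events again holds w.o.p.

### 2.2 Estimates for the noise

In both models the $\xi_i$ are i.i.d. with mean $0$ and variance $1$, and $\mathbb Ee^{s\xi_i}\le e^{s^2}$ for $|s|\le\frac12$. We use four standard facts, in which all vectors, families and weights are deterministic.

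* **(P1)** W.o.p. $|\langle\xi,u\rangle|\le L^2\|u\|$ (Bernstein's inequality).
* **(P2)** $\mathbb P(\langle\xi,u\rangle\ge c\|u\|)\ge c$ (bounded fourth moments and the Paley–Zygmund inequality).
* **(P3)** Consider finitely many functions $\langle\xi,u\rangle+c_u$ with $\|u\|\le\rho$. W.o.p. their maximum lies within $L^4\rho$ of a deterministic number. This number is unchanged if all $u$ are translated inside $\Omega$ by the same lattice vector.
* **(P4)** Let independent events of probability at least $c$ carry weights in $[0,1]$. W.o.p. their total weight is at most $L^2$ plus $C$ times the weight of those that occur (Chernoff's bound).

For (P3), clip the $\xi_i$ to $[-L^2,L^2]$. By Talagrand's inequality [17], a convex $\rho$-Lipschitz function of the clipped variables deviates from its median by more than $s$ with probability at most $4\exp(-s^2/(16L^4\rho^2))$.

Let $\{\chi\}$ be the tensor product of two one-dimensional orthonormal Haar bases. Apart from $2N-1$ functions with a constant factor, it consists of one function $\chi_R$ for each dyadic rectangle $R$ with sides at least $2$. At most $L^2$ shapes occur.

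Let $A(u)$ and $B(u)$ be the sums of the absolute jumps of $u$ across horizontal and vertical lattice edges, respectively, including the edges on $\partial\Omega$. The sums $A_R(u)$ and $B_R(u)$ count only edges interior to $R$.

**Lemma 2.1.** *We have $\|u\|\le\sqrt{A(u)B(u)}$ and $|\langle u,\chi_R\rangle|\le\sqrt{A_R(u)B_R(u)}$. W.o.p., for all $u$,*

$$|\langle\xi,u\rangle|\le L^4\sqrt{A(u)B(u)},\qquad|\langle\xi,u\rangle|\le L^5\,TV(u)+L^2N|\bar u|.\tag{6}$$

*Proof.* Each $|u_i|$ is bounded both by the variation of its row and by that of its column. Multiplying and summing gives the first claim.

If $R$ has size $a_1\times a_2$, then $|\langle u,\chi_R\rangle|$ is at most $\sqrt{a_1/a_2}\,B_R$ and at most $\sqrt{a_2/a_1}\,A_R$. This gives the second claim. It extends to constant factors if the boundary edges are counted.

By the Cauchy–Schwarz inequality within each shape, $\sum_\chi|\langle u,\chi\rangle|\le L^2\sqrt{AB}$. Now (P1) for the basis functions yields the first bound in (6). The second follows by applying it to $u-\bar u$, whose boundary jumps sum to at most $C\,TV(u)$. $\square$

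From now on we assume (6) and $\max_i|\xi_i|\le L^2$.

### 2.3 Optimality conditions and level lines

Put

$$g:=\theta/\sigma,\qquad f:=x_\lambda/\sigma,\qquad h:=f-g,\qquad\mu:=1/(\sigma\lambda),\qquad\mu_0:=L^6 .$$

The optimality condition of (3) reads

$$\xi-e\in\mu\,\partial TV(f),\tag{7}$$

with $e=Vh/x_\lambda$ in (M) and $e=h$ in (A). All statements below that hold w.o.p. do so simultaneously for all $\lambda$ in the indicated range.

Let $E_t:=\{f>t\}$ and $S_t:=\{g>t\}$. The sets $S_t$ are deterministic, and at most $n+1$ of them are distinct. By (7) and the coarea formula,

$$\langle\xi-e,u\rangle\le\mu\,TV(u)\ \text{ for all }u,\quad\text{with equality for }u=f\text{ and }u=1_{E_t}.\tag{8}$$

**Lemma 2.2.** *In (M) we have $\min b\le x_\lambda\le\max b$. If $\mu\ge\mu_0$, then $\frac12\le x_\lambda\le2\Lambda$, and hence $\|e\|\lesssim\|h\|$.*

*Proof.* The first claim follows by truncation. Let $F$ be the set where $x_\lambda$ is minimal. Summing (7) over $F$ and using (6) gives

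$$(\min x_\lambda)\big(|F|-\sigma\mu\,TV(1_F)\big)=\sum_Fb_i\ge\sum_FV_i\ge\tfrac12|F|-\sigma L^5\,TV(1_F).$$

The bracket is positive, and the right-hand side is at least half of it. The maximum is treated in the same way. $\square$

Orient the edges between a pixel set $E$ and $\Omega\setminus E$ so that $E$ lies on the left, and turn left where four such edges meet. This decomposes $\partial E$ into noncrossing *level lines*, each of which is closed or ends on $\partial\Omega$. An *arc* is a connected piece of a level line, and a *lattice arc* has lattice vertices as endpoints.

By $[X,Y]$ we denote the path from $X$ to $Y$ that runs first horizontally and then vertically. The winding number of a loop $\mathcal C$ is a function $w_{\mathcal C}$.

The dual variable in (7) is an antisymmetric function $\omega$ on oriented edges. It satisfies $|\omega|\le1$, equals $1$ along the level lines of every $E_t$, and is set to $0$ on $\partial\Omega$. Let $\mathcal C$ be a lattice loop in a rectangle $U\subset\Omega$, with horizontal length $A$ and vertical length $B$. Then Lemma 2.1 gives

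$$\mu\int_{\mathcal C}\omega=\langle\xi-e,w_{\mathcal C}\rangle,\qquad\Big|\int_{\mathcal C}\omega\Big|\le\kappa\sqrt{AB},\qquad\kappa:=\frac{L^4+\|e\|_U}{\mu}.\tag{9}$$

## 3 Level Lines under Strong Regularization

In this section $\mu\ge\mu_0$, and we put

$$\mathcal R:=\|e\|^2+\|h\|^2+N.$$

We fix $M=L^{15}$, $M_0=L^{24}$ and a power of two $k\in[L^{106},2L^{106}]$. After these we choose $\delta,\eta,\varepsilon$, in this order, as sufficiently small fixed powers of $1/L$.

### 3.1 Geometry of the level lines

**Lemma 3.1.** *Let $U$ be a lattice rectangle with $\kappa\le1/100$. An arc of $\partial E_t$ in $U$ with lengths $A,B$ and displacement $(p,q)$ satisfies*

$$A\le3|p|+100\kappa^2|q|,\qquad B\le3|q|+100\kappa^2|p|.$$

*In particular, it is a simple curve.*

*Proof.* Extend the arc to the smallest lattice arc, with data $A',B',p',q'$, and close this by a shortest path. By (9),

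$$(A'-|p'|)+(B'-|q'|)\le2\kappa\sqrt{A'B'}.$$

Suppose $B>|q|$. Then the arc moves both up and down. Hence $B'-|q'|\ge2$, and the arc contains a whole horizontal edge, so $A'\le3A$. Since $|q'|\le|q|+2$, we get $B'\le|q|+4\kappa\sqrt{A'B'}$, and therefore $B\le2|q|+48\kappa^2A$.

This bound is trivial if $B=|q|$. By symmetry $A\le2|p|+48\kappa^2B$, and the claim follows by substitution. $\square$

Let $C_1$ be a large absolute constant. A dyadic square $Q$ is *calm* if $C_1Q\subset\Omega$ and $\|e\|_{C_1Q}\le\mu/C_1$. Then $\kappa\le2/C_1$ on $C_1Q$, and all dyadic subsquares of $Q$ are calm. We call $Q$ *simple* if it is calm and, for every $t$, the set $\partial E_t\cap100Q$ is contained in one arc lying in $5000Q$.

**Lemma 3.2.** *The number of dyadic squares of side $s$ that are not simple is $\lesssim\|e\|^2/\mu^2+N/s$.*

*Proof.* At most $C(\|e\|^2/\mu^2+N/s')$ squares of side $s'$ are not calm, and each maximal calm square has a parent that is not calm. So it suffices to show that a calm square $Q^+$ of side $s^+$ contains at most $C$ nonsimple squares of side $s$.

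Let $Q$ be one of them, let $X$ be its lower left corner, and let $t$ be an offending level. Put $\Phi(Y):=\int_{[X,Y]}\omega$.

1\. *Two chords.* Fix an integer $r\in[2000s,2000s^+]$. From each edge of $\partial E_t$ meeting $100Q$, follow the level line in both directions until it first reaches the $\ell_1$-sphere of radius $r$ about $X$. By Lemma 3.1 this gives a chord of length $O(r)$. At least two different chords arise, because a single one would, again by Lemma 3.1, cover $\partial E_t\cap100Q$ by an arc in $5000Q$.

On a segment in $100Q$ joining different chords, two consecutive intersections with $\partial E_t$ belong to different chords. The piece between them lies to the left of both chords or to the right of both. Hence the entry and exit points of these two chords alternate around the sphere.

2\. *A saddle.* Put $\Delta=s+\kappa r$. By (9), $\Phi\ge r-O(\Delta)$ at exits and $\Phi\le-r+O(\Delta)$ at entries. Moreover $|\Phi(Y)-\Phi(Y')|\le|Y-Y'|_1+O(\Delta)$. Consecutive points among the four therefore have $\ell_1$-distance at least $2r-O(\Delta)$.

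The sphere has $\ell_1$-length $8r$. So each of the four pieces between these points has length $2r+O(\Delta)$ and nearly joins two opposite sides of the sphere. Such a piece is a whole side, up to $O(\Delta)$. The four points thus lie within $O(\Delta)$ of the four corners. For some sign $\mathfrak s$ we obtain

$$\Phi(X\pm(r,0))=\mathfrak sr+O(\Delta),\qquad\Phi(X\pm(0,r))=-\mathfrak sr+O(\Delta).\tag{10}$$

This is trivial for $r\le Cs$. Since $\Phi$ is $1$-Lipschitz along the axes, one sign serves for all $r\le2000s^+$.

3\. *Uniqueness of the saddle.* Let $X'$ belong to a second nonsimple square in $Q^+$, and put $d=|X-X'|_1$. If the two signs agree, integrate $\omega$ around the rectangle with opposite corners $X$ and $X'$. If they differ, integrate around the loop formed by the horizontal segments of length $2d$ to the right of $X$ and $X'$ and two connections of length $d$.

By (10), the integral has modulus at least $2d-O(s+\kappa d)$ in both cases. By (9) it is $O(\kappa d)$. For large $C_1$ this forces $d\le Cs$. $\square$

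A *window* is a dyadic rectangle $W\subset\Omega$, of size $a_1\times a_2$ say. We describe the case $a_1\ge a_2$; in the other case the axes are exchanged. The window is *moderate* if $a_1\le M\mu^2a_2$. It is *regular* if both of the following hold.

* **(R1)** $W^*:=L^{25}W\subset\Omega$, and $\|e\|_U^2+\|h\|_U^2\le\varepsilon^2|U|/|W|$ for all rectangles $U\supset W$.
* **(R2)** If $W$ is moderate, the dyadic square of side $a_1$ containing $W$ is simple.

*Rescaled* lengths, distances and areas are the Euclidean ones after $W$ has been mapped to a unit square. A pixel set $E$ is *tame in $W$* if $\partial E\cap20W$ lies on one simple arc $\Gamma$, possibly empty, with the following property: any two points of $\Gamma\cap20W$ are joined in $\Gamma$ by a subarc whose rescaled length is at most $M_0$ times their rescaled distance.

**Lemma 3.3.** *i) The number of irregular windows is $\lesssim\mathcal R$.*

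*ii) If $W$ is regular and moderate, then every $E_t$ is tame in $W$.*

*Proof.* i) Fix the shape. The inclusion in (R1) fails for $\lesssim N$ windows.

If the inequality in (R1) fails, then it fails with $\varepsilon^2/16$ for a concentric enlargement of $W$ by factors $2^{j_1}$ and $2^{j_2}$. For each of the $O(L^2)$ pairs $(j_1,j_2)$, these enlargements overlap at most $C2^{j_1+j_2}$ times. This accounts for $\lesssim\mathcal R$ windows.

By Lemma 3.2, (R2) fails for $\lesssim(a_1/a_2)(\|e\|^2/\mu^2+N/a_1)\lesssim\mathcal R$ windows.

ii) Take $\Gamma$ from (R2). A subarc with ends in $20W$ and vertical length $B$ lies in a rectangle $U\supset W$ of width at most $Ca_1$ and height at most $C(a_2+B)$. There $\kappa\le1/100$ by calmness, and (R1) gives

$$\kappa^2\le C(L^8+\varepsilon^2B/a_2)/\mu^2 .$$

Lemma 3.1 yields $B\le CML^8a_2+CM\varepsilon^2B$. Hence $B\le CML^8a_2$, and so $\kappa^2a_1/a_2\le CML^8$. A second application of Lemma 3.1 proves the claim. $\square$

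### 3.2 Instability of the level lines

Assign to each lattice vertex a pixel that has it as a corner. Consider a lattice arc that is not straight, and choose powers of two $a_1,a_2$ such that its bounding box has width in $[a_1,2a_1)$ and height in $[a_2,2a_2)$. Its *type* is the $a_1\times a_2$ window containing the pixel of its initial vertex. An arc of type $W$ lies in $5W$.

We first exclude arcs that are too flat. Translation by $z$ is denoted by $T_z$.

**Lemma 3.4.** *W.o.p., a regular window that is not moderate is the type of no arc of any $\partial E_t$.*

*Proof.* Suppose there is such an arc. It is simple by (R1) and Lemma 3.1. Put $d=\lceil L^{10}\rceil a_2$, $a=\lceil L\mu^2\rceil d$ and $z=(0,d)$. The arc crosses $\lceil L^2\rceil$ adjacent vertical strips of width $a$ in the same direction. We take this direction to be left to right; otherwise all signs below are reversed.

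Let $y$ be the lowest height of the arc. By (P2) and independence, w.o.p. for all choices of positions and sizes, one of the strips has the following property: its part $Z$ between the heights $y$ and $y+d$ satisfies $\langle\xi,1_Z\rangle\le-c\sqrt{ad}$.

Let $\alpha$ be a subarc crossing this strip. Consider all simple crossings $\alpha'$ between the heights $y$ and $y+2a_2$ with the same endpoints and length as $\alpha$. Let $u(\alpha')$ be the indicator of the region between height $y$ and $\alpha'$. There are polynomially many such families. So (P3) provides an $\alpha'$ with

$$\langle\xi,T_zu(\alpha')-u(\alpha)\rangle\le2L^4\sqrt{2aa_2}=o(\sqrt{ad}).$$

Let $\mathcal C$ run along $\alpha$, up by $d$, back along $\alpha'+z$, and down by $d$. Then $w_{\mathcal C}=1_Z+T_zu(\alpha')-u(\alpha)$. Since $\|e\|_{W^*}\le\varepsilon L^{25}$, we obtain $\langle\xi-e,w_{\mathcal C}\rangle\le-\frac c2\sqrt{ad}$.

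On the other hand, $\mu\int_{\mathcal C}\omega\ge-2\mu d\ge-2\sqrt{ad/L}$. This contradicts (9). $\square$

For moderate windows the factor $\mu$ may be too large to allow any additional length. We therefore use a shift that adds none.

Let $W^*\subset\Omega$. A level $t$ is *admissible* for $W$ if there is a set $E^\circ$ that is tame in $W$, has an arc of type $W$, and satisfies $|(E^\circ\triangle S_t)\cap20W|\le\eta|W|$. This notion is deterministic. The level is *deviating* if $|(E_t\triangle S_t)\cap20W|>\eta|W|$.

**Lemma 3.5.** *For each admissible $t$ there is an event $\mathcal T(W,t)$ of probability at least $c$ that depends only on the noise in $10W$. W.o.p. the following holds for all $W$ and $t$: if $W$ is regular and moderate and $\mathcal T(W,t)$ occurs, then $t$ is deviating.*

*Proof.* 1. *The event.* Fix $E^\circ$ and an arc $\gamma^\circ$ of type $W$, depending only on $W$ and $S_t$. The vertical length of $\gamma^\circ$ is at most $3M_0a_2$. Put $d=\lceil a_1/k\rceil$.

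If $a_1\ge k$, then $\gamma^\circ$ crosses $k/2$ disjoint vertical strips of width $2d$. We choose a crossing $\beta^\circ$ of vertical length at most $6M_0a_2/k$. If $a_1<k$, we let $\beta^\circ$ be one horizontal edge of $\gamma^\circ$.

A highest or a lowest vertex $X_1^\circ$ of $\gamma^\circ$ has vertical distance at least $a_2/3$ from all of $\beta^\circ$. Let $\alpha^\circ$ run along $\gamma^\circ$ from $X_1^\circ$ to the first end $X_2^\circ$ of $\beta^\circ$ that it meets. Traverse $\beta^\circ$ from $X_2^\circ$ to its other end $X_3^\circ$. Put $\mathfrak s=1$ if this direction agrees with the orientation of $\gamma^\circ$, and $\mathfrak s=-1$ otherwise.

Let $z=(\pm d,0)$ point in the horizontal direction of $X_3^\circ-X_2^\circ$. Let $\zeta$ be the winding number of

$$\alpha^\circ+[X_2^\circ,X_2^\circ+z]-(\alpha^\circ+z)-[X_1^\circ,X_1^\circ+z].$$

It is integer-valued and supported in $10W$. It sums to $\pm d$ in each pixel row between $X_1^\circ$ and $X_2^\circ$. Thus

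$$\|\zeta\|^2\ge da_2/3\ge|W|/(3k).\tag{11}$$

We define $\mathcal T(W,t):=\{\mathfrak s\langle\xi,\zeta\rangle\le-c\|\zeta\|\}$, which has probability at least $c$ by (P2).

2\. *The competitor.* Suppose that $W$ is regular and moderate, that $\mathcal T(W,t)$ occurs, and that $t$ is not deviating. By Lemma 3.3 ii), Lemma A.2 applies to $E_t$ and $E^\circ$.

It gives vertices $X_j\in\partial E_t$ within rescaled distance $\delta$ of $X_j^\circ$. The subarcs $\alpha$ from $X_1$ to $X_2$ and $\beta$ from $X_2$ to $X_3$ both have direction $\mathfrak s$. For a path $\alpha'$ from $X_1$ to $X_2$, let $u(\alpha')$ be the winding number of $\alpha'+[X_2,X_2^\circ]-\alpha^\circ+[X_1^\circ,X_1]$. Lemma A.2 also gives $\|u(\alpha)\|\le\sqrt{|W|}/k$.

If $a_1<k$, then $|W|<k^2$. Since $\eta$ is small, $E_t=E^\circ$ in $20W$, so $X_j=X_j^\circ$ and $\beta=\beta^\circ$. In either case $\beta$ advances by at least $d$ in the direction of $z$. Its length is therefore at least

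$$|X_3-X_2|_1=d+|X_3-X_2-z|_1.\tag{12}$$

Consider all lattice paths $\alpha'$ in $10M_0W$ from $X_1$ to $X_2$ that have the same length as $\alpha$ and satisfy $\|u(\alpha')\|\le\sqrt{|W|}/k$. This family contains $\alpha$. It is determined by $W$, $S_t$, $X_1$, $X_2$ and the length, so it is one of polynomially many deterministic families. By (P3) it contains an $\alpha'$ with

$$\mathfrak s\langle\xi,u(\alpha)-T_zu(\alpha')\rangle\le2L^4\sqrt{|W|}/k.$$

We form the loop

$$\mathcal C:=\alpha+\beta+[X_3,X_2+z]-(\alpha'+z)-[X_1,X_1+z].$$

Since $\mathfrak s\omega=1$ along $\alpha$ and $\beta$, (12) yields $\mathfrak s\int_{\mathcal C}\omega\ge0$.

3\. *The contradiction.* Cancelling common paths gives

$$w_{\mathcal C}=\zeta+u(\alpha)-T_zu(\alpha')+w_{\mathcal C_1}+w_{\mathcal C_2}.$$

Here $\mathcal C_1$ consists of $[X_1^\circ,X_1]$, its translate, and two segments of length $d$. The loop $\mathcal C_2$ consists of $[X_2,X_2^\circ]$, its translate, one segment of length $d$, $\beta$, and $[X_3,X_2+z]$.

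Both loops cancel completely if $a_1<k$. Otherwise the ends of $\beta$ have rescaled distance at most $CM_0/k$, so by tameness both loops have rescaled length at most $CM_0^2/k$. From (9) and Lemma 2.1 we get

$$0\le\mathfrak s\langle\xi-e,w_{\mathcal C}\rangle\le-(c-\varepsilon L^{25})\|\zeta\|+CL^4M_0^2\sqrt{|W|}/k .$$

The right-hand side is negative by (11), because $k\ge L^{10}M_0^4$. $\square$

### 3.3 Haar coefficients of the reconstruction

**Theorem 3.6.** *W.o.p., for all $\mu\ge\mu_0$,*

$$\sum_\chi\min\Big\{1,\int|\langle1_{E_t},\chi\rangle|\,dt\Big\}\lesssim\|h\|^2+N.$$

*Proof.* By Lemma 2.2 it suffices to prove the bound with $\mathcal R$ on the right.

1\. *Marked windows.* We have $\int|(E_t\triangle S_t)\cap20W|\,dt=\int_{20W}|h|$. For regular $W$, the deviating levels therefore have measure at most

$$400\,\varepsilon\eta^{-1}|W|^{-1/2}\le L^{-1}|W|^{-1/2}.\tag{13}$$

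Call a window with $W^*\subset\Omega$ *rich* if its admissible levels contain a set of measure $|W|^{-1/2}$, and fix such a set. By Fubini's theorem, with probability at least $c/2$ the events $\mathcal T(W,t)$ occur on at least a fraction $c/2$ of this set. If this happens and $W$ is moderate, then $W$ is irregular, by Lemma 3.5 and (13).

The rich windows of each shape split into $C$ deterministic families with disjoint sets $10W$. Hence (P4) and Lemma 3.3 i) show that there are $\lesssim\mathcal R$ rich moderate windows.

We *mark* these windows and all irregular ones. Let $W$ be unmarked, and suppose that $\partial E_t$ has an arc of type $W$. Then $W$ is moderate by Lemma 3.4, and $E_t$ is tame in $W$. So $t$ is either deviating, or admissible with $E^\circ=E_t$. We conclude:

(∗) *For unmarked $W$, the levels with an arc of type $W$ have measure at most $2|W|^{-1/2}$. At each of them, $\partial E_t\cap5W$ has rescaled length at most $8M_0$.*

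2\. *Summation.* We discard the Haar functions with a constant factor, and all $\chi_R$ for which $3R$ contains a marked window. These contribute $\lesssim\mathcal R$.

For a remaining $R$, cut the level lines of $E_t$ at $\partial R$, and call the pieces interior to $R$ *passages*. Close each passage along $\partial R$. On $R$, the resulting winding numbers add up to $1_{E_t}$ plus a constant. Lemma 2.1 gives

$$|\langle1_{E_t},\chi_R\rangle|\le\sum_\pi\sqrt{A_\pi B_\pi},$$

where $A_\pi$ and $B_\pi$ are the horizontal and vertical lengths of the passage $\pi$.

Straight passages contribute nothing. The type of any other passage lies in $3R$ and is therefore unmarked. Prolong the passage edge by edge along its level line. Arcs of regular type are simple and avoid $\partial\Omega$, so the type eventually becomes marked. Assign the passage to the last unmarked type $W$ before this happens. This window is one half of a marked window, so only $\lesssim\mathcal R$ windows receive passages.

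Fix $t$, $W$ and the shape of $R$. The passages assigned to $W$ are edge-disjoint and lie in $5W$. By (∗),

$$\sum_\pi\sqrt{A_\pi B_\pi}\le\tfrac12\sqrt{|W|}\sum_\pi\Big(\frac{A_\pi}{a_1}+\frac{B_\pi}{a_2}\Big)\le4M_0\sqrt{|W|}.$$

Again by (∗), the integral over $t$ is at most $8M_0$. Summing over the shapes and over $W$ completes the proof. $\square$

## 4 Weak Regularization

For $\mu<\mu_0$ the level lines need not be almost shortest curves. We show that such parameters can be replaced by $\mu_0$. Put $\ell_0=\lceil L^{19}\rceil$ and $\eta_0=L^{-50}$.

**Lemma 4.1.** *Fix $\mu'\in[1/L,\mu_0]$ and a lattice square $Q$ of side $\ell\ge\ell_0$ with $Q^*:=20LQ\subset\Omega$. Fix a set $S$ such that $S$ and its complement each fill at least a fraction $\ell_0^{-2}$ of $Q$. There is an event of probability at least $c$, depending only on the noise in $Q^*$, on which the following holds. If $|\mu-\mu'|\le n^{-2}$ and $\|e\|_{Q^*}\le\eta_0$, then $|(E_t\triangle S)\cap Q^*|>\eta_0\ell^2$ for every $t$.*

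*Proof.* 1. *Localization.* Let $\varphi$ be a $[0,1]$-valued pixel function with Lipschitz constant $2/\ell$. Let $U_\varphi$ consist of its support and the neighboring pixels, and assume $U_\varphi\subset Q^*$. Put

$$P_\varphi(F):=\sum\varphi_i|1_F(i)-1_F(j)|,\qquad H(F):=\mu'P_\varphi(F)-\langle\xi,\varphi1_F\rangle,$$

where $j$ runs over the right and upper neighbors of $i$.

Let $E=E_t$, with $\mu$ and $e$ as in the statement. Testing (8) with $1_E+\varphi(1_F-1_E)$ shows that every set $F$ satisfies

$$H(E)\le H(F)+C\mu'v/\ell+\eta_0\sqrt v+1/N,\qquad v:=|(E\triangle F)\cap U_\varphi|.\tag{14}$$

Let $\mathcal A(S,\varphi)$ be the event that some set $E$ with $|(E\triangle S)\cap U_\varphi|\le\eta_0\ell^2$ satisfies (14) for all $F$. This event depends only on the noise in $Q^*$. It suffices to find $\varphi$ with $\mathbb P(\mathcal A(S,\varphi))\le1-c$.

2\. *Choice of a shift.* Put $Q_j=(2j+1)Q$ and

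$$m_j(z):=|(S\triangle(S+z))\cap Q_j|,\qquad m_-:=\frac{\ell^2}{16L\ell_0^2},\qquad m_+:=\frac{\ell^2}{L^{14}}.$$

Some lattice vector is the difference of at least $\ell^2/(8\ell_0^2)$ pairs of pixels, one in $Q\cap S$ and one in $Q\setminus S$. Expanding its coordinates in binary, we find an axis vector $z$ with $m_0(z)\ge m_-$ whose length is a power of two not exceeding $\ell$.

Let $d_j$ be the least power of two that is the length of an axis vector $z$ with $m_j(z)\ge m_-$. The sequence $d_j$ is nonincreasing. We claim that there are $j\le6L$ and $z$ with

$$m:=m_j(z)\ge m_-,\qquad m_{j+1}(z)\le2m,\tag{15}$$

such that in addition $m\le m_+$ or $|z|=1$.

If $d_j\ge2$ for all $j\le4L$, then $d_j=d_{j+2}$ for some $j$ in this range. The corresponding $z$ satisfies $m_{j+1}(z)\le2m_{j+2}(z/2)<2m_-$, which proves the claim. Otherwise a unit vector has $m_j(z)\ge m_-$ for some $j\le4L$. This positive integer cannot double $2L$ times in succession, and the claim follows again.

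Choose $\varphi$ with $\varphi=1$ on $Q_j$ and $U_\varphi\subset Q_{j+1}$.

3\. *The case $m>m_+$.* Here $|z|=1$. On $\mathcal A(S,\varphi)$, (P1) gives w.o.p. $\langle\xi,\varphi1_E\rangle\le CL^3\ell+L^2\eta_0\ell^2$. Taking $F=\emptyset$ in (14), we get

$$m\le P_\varphi(E)+2\eta_0\ell^2+CL\ell\le CL^4\ell+CL^3\eta_0\ell^2<m_+ .$$

So $\mathcal A(S,\varphi)$ fails w.o.p.

4\. *The case $m\le m_+$.* Let $G(S)$ be the minimum of $H(F)$ over all $F$ with $|(F\triangle S)\cap U_\varphi|\le\eta_0\ell^2$. If $\mathcal A(S,\varphi)$ and $\mathcal A(S+z,\varphi)$ both occur, then (14) and (15) imply $|G(S)-G(S+z)|=o(\sqrt m)$.

By (P3), $G(S)+\langle\xi,\varphi1_S\rangle$ lies w.o.p. within $L^4\sqrt{\eta_0}\,\ell=o(\sqrt m)$ of a fixed number. The same holds for $S+z$. Hence $\langle\xi,\varphi(1_S-1_{S+z})\rangle$ lies within $o(\sqrt m)$ of a fixed number. Its variance is at least $m$, so by (P2) for both signs this has probability at most $1-c$.

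One of the two events thus has probability at most $1-c/3$. Finally, $\mathcal A(S+z,\varphi)$ has the same probability as $\mathcal A(S,T_{-z}\varphi)$. $\square$

We define the truncated total variation

$$\mathcal N(u):=\sum_{i\sim j}\min\{1,|u_i-u_j|\}.$$

**Lemma 4.2.** *W.o.p., for every $\mu\le\mu_0$ there is $\tilde g$ with values in $[\min g,\max g]$ such that $\|g-\tilde g\|^2+\mathcal N(\tilde g)\lesssim\|h\|^2+N$.*

*Proof.* In both models $|e_i|\le L^3|h_i|$ whenever $|h_i|\le\frac12$.

Let first $\mu<1/L$. Then (7), (P2) and (P4) give $|e_i|\ge|\xi_i|-4\mu\ge c$ at $cn$ pixels. Thus $n\lesssim\|h\|^2$, and we take $\tilde g=g$.

Now let $\mu\ge1/L$. For a dyadic square $Q$ of side $s$, choose a lattice square $Q'\supset3Q$ of side $\ell=\max\{3s,\ell_0\}$. Call $Q$ *inner* if $(Q')^*\subset\Omega$. All but $\lesssim N$ dyadic squares are inner. For inner $Q$, let $q(Q)$ be the measure of the levels $t$ at which $S_t$ and its complement each fill at least $1/72$ of $3Q$.

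Apply Lemma 4.1 to $Q'$ and these sets $S_t$. With probability at least $c/2$, its events occur for at least a fraction $c/2$ of the levels. In that case either $\|e\|_{(Q')^*}>\eta_0$, or $\int_{(Q')^*}|h|\ge\frac c2\eta_0\ell^2q(Q)$. Both alternatives imply

$$\min\{1,s^2q(Q)^2\}\lesssim\|h\|_{(Q')^*}^2 .$$

Split the inner squares into $\lesssim1$ families with disjoint sets $(Q')^*$. Using (P4), and a union bound over a grid of values $\mu'$ of mesh $n^{-2}$, we obtain

$$\sum_{Q\text{ inner}}\min\{1,s^2q(Q)^2\}\lesssim\|h\|^2+1.\tag{16}$$

Call $Q$ *active* if it is not inner or if $sq(Q)\ge1$. Partition $\Omega$ into the active pixels and the maximal dyadic squares that contain no active square. The parent of each part contains an active square, so by (16) there are $\lesssim\|h\|^2+N$ parts.

Let $g_Q$ be a median of $g$ on $Q$, and set $\tilde g=g_Q$ on each part $Q$. By the definition of $q$, we have $|g_Q-g_{Q''}|\le q(Q)$ for inner $Q$ and every dyadic square $Q''\subset3Q$ of side at least $s/2$. Telescoping from each part down to its pixels gives

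$$\|g-\tilde g\|^2\le L\sum_{Q\text{ not active}}s^2q(Q)^2\lesssim\|h\|^2+1 .$$

Now take two adjacent parts that are not active pixels, and let the smaller have side $s$. Pass from it to its neighbor of side $s$ inside the larger part, and then through the ancestors of this neighbor. This shows that $\tilde g$ jumps by at most $2/s$ along their $s$ common edges. We charge these jumps to the smaller part. Each active pixel contributes at most $4$ to $\mathcal N(\tilde g)$. So $\mathcal N(\tilde g)$ is at most $8$ times the number of parts. $\square$

**Lemma 4.3.** *Let $\mu=\mu_0$. Every $\tilde g$ with values in $[\min g,\max g]$ satisfies $\|h\|^2\lesssim\|g-\tilde g\|^2+\mathcal N(\tilde g)+1$.*

*Proof.* We adapt the basic inequality used in [11]. Put $v=f-\tilde g$ and $\mathcal N=\mathcal N(\tilde g)$. By (8) and the inequality $|p+q|-|p|\ge|q|-2\min\{|p|,|q|\}$,

$$\langle\xi-e,v\rangle\ge\mu_0\big(TV(f)-TV(\tilde g)\big)\ge\mu_0\big(TV(v)-2\mathcal N-6\sqrt{\mathcal N}\,\|v\|\big).$$

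By (6), $\langle\xi,v\rangle\le L^5TV(v)+L^2\|v\|$.

In (M), Lemma 2.2 gives $\sigma|v|\le2\Lambda$, so $\sigma\,TV(v^2)\le4\Lambda\,TV(v)$. Applying (6) to $v^2$ yields $\langle V,v^2\rangle\ge\frac12\|v\|^2-4\Lambda L^5TV(v)$. Hence

$$\langle e,v\rangle\ge c\|v\|^2-2L^5TV(v)-4L^2\|g-\tilde g\|\,\|v\|.$$

In (A) this bound is immediate. Since $\mu_0\ge3L^5$, the terms with $TV(v)$ can be dropped when the three estimates are combined. Young's inequality finishes the proof. $\square$

## 5 Near Optimality of the Choice of $\tau$

We first show that the discrepancy controls distances along the regularization path. For Gamma noise this needs an argument, because small data values destroy the strong convexity of $D(b,\cdot)$.

**Lemma 5.1.** *For all $\lambda,\lambda'>0$,*

$$\|x_\lambda-x_{\lambda'}\|^2\lesssim|D(b,x_\lambda)-D(b,x_{\lambda'})|+\sigma^2 .$$

*Proof.* Let $\lambda'<\lambda$, and let $\Delta\ge0$ be the difference of the discrepancies. The vector $x_\lambda$ minimizes $D(b,\cdot)$ on the convex set $\{TV\le TV(x_\lambda)\}$, which contains $x_{\lambda'}$. So strong convexity proves the claim in (A). It also does so in (M) if $K>n$, since then $\frac12\le b\le2\Lambda$.

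Now consider (M) with $K\le n$. Put $\nu=1/\lambda$ and $b_*=\max b\lesssim1$. The solution depends continuously and semialgebraically on $\nu$. Thus the $\nu$-axis splits into finitely many intervals on which the signs of all differences between neighbors are constant.

On such an interval, let $F$ be a maximal connected set on which the solution is constant. As in path algorithms for the squared loss [10], we sum the optimality condition over $F$. The value on $F$ is

$$x_F=\frac{\sum_Fb_i}{|F|+\nu s_F},$$

with a fixed integer $s_F$ satisfying $|s_F|\le4|F|$. Differentiation gives

$$\frac{d}{d\nu}D(b,x)=\sum_FD_F,\qquad D_F:=\nu|s_F|\,|x_F'|.$$

If $\nu|s_F|\ge|F|/2$, then $|F|\,|x_F'|\le2D_F$. Otherwise $\nu|F|\,|x_F'|^2\le2b_*D_F$ and $|x_F'|\le8b_*$, and $x_F'=0$ unless $\nu\le n$.

Integrating the two kinds of motion separately, we write $x_{\lambda'}-x_\lambda=u+v$ with $\|u\|_1\le2\Delta$. For $v$ we split the integral at $\nu=n^{-2}$ and use the Cauchy–Schwarz inequality:

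$$\|v\|\le8b_*Nn^{-2}+\Big(2b_*\Delta\int_{n^{-2}}^n\frac{d\nu}\nu\Big)^{1/2}.$$

Finally, $|u_i+v_i|\le b_*$ implies $(u_i+v_i)^2\le4v_i^2+2b_*|u_i|$. Since $\sigma^2\ge1/n$, the claim follows. $\square$

**Lemma 5.2.** *W.o.p., for all $\mu\ge\mu_0$,*

$$|D(b,x_\lambda)-\tau|\lesssim\sigma^2(\|h\|^2+N).$$

*Proof.* In (M) put $c_K=\psi(K+1)-\log K=\mathbb E(V_i\log V_i)$, see [18, Lemma 5.1]. Then

$$D(b,\theta)-\tau=\sum_i\theta_i(V_i\log V_i-V_i+1-c_KV_i).$$

Since $0\le V_i\log V_i-V_i+1\le\sigma^2\xi_i^2$, we have $0\le c_K\le\sigma^2$. The summands are therefore centered and bounded by $C\sigma^2(1+\xi_i^2)$. The same is true in (A). Truncation and Hoeffding's inequality give $|D(b,\theta)-\tau|\lesssim\sigma^2N$ w.o.p.

In (M) put $u=\sigma^{-1}\log x_\lambda$ and $u^\circ=\sigma^{-1}\log\theta$. Then

$$D(b,x_\lambda)-D(b,\theta)=D(\theta,x_\lambda)-\sigma^2\langle\theta\xi,u-u^\circ\rangle .$$

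Lemma 2.2 gives $D(\theta,x_\lambda)\le2\sigma^2\|h\|^2$ and $\|u-u^\circ\|\le2\|h\|$. By the layer cake formula it also gives $|\langle u,\chi\rangle|\le2\int|\langle1_{E_t},\chi\rangle|\,dt$ for nonconstant $\chi$. In (A) all of this holds with $u=f$, $u^\circ=g$, and $\xi$ in place of $\theta\xi$.

Write $u_\chi$ and $u_\chi^\circ$ for the Haar coefficients. Theorem 3.6 gives $\sum_\chi\min\{1,|u_\chi|\}\lesssim\|h\|^2+N$. Consequently $\sum_\chi\min\{1,(u_\chi^\circ)^2\}\lesssim\|h\|^2+N$.

Let $v$ be the deterministic function formed from the coefficients of $u^\circ$ of modulus at most $1$. By (P1),

$$|\langle\theta\xi,v\rangle|\lesssim\|v\|\lesssim\|h\|^2+N.$$

It remains to consider $u-u^\circ+v$. At the $\lesssim\|h\|^2+N$ indices with $|u_\chi^\circ|>1$, its coefficient has modulus at most $1+(u_\chi-u_\chi^\circ)^2$. At all other indices its coefficient is $u_\chi$, and

$$|u_\chi|\le2\min\{1,|u_\chi|\}+2(u_\chi-u_\chi^\circ)^2.$$

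So its coefficients have $\ell_1$-norm $\lesssim\|h\|^2+N$. By (P1), $|\langle\theta\xi,\chi\rangle|\lesssim1$ for all $\chi$, and the claim follows. $\square$

We can now prove the main result.

**Theorem 5.3.** *There is an absolute constant $C_0$ with the following property. Let $N$ be a power of two and $n=N^2\ge n_0$. Consider model (M) with any $\theta\in[1,\Lambda]^n$ and $K\ge1$, or model (A) with any $\theta\in\mathbb R^n$ and $\sigma>0$. Here $n_0$ depends only on $\Lambda$ in (M) and is absolute in (A). Put*

$$\mathcal O:=\inf_{\lambda>0}\|x_\lambda-\theta\|^2+\sigma^2\sqrt n .$$

*Then, with probability at least $1-1/n$, the following relations hold:*

*i) $\|\hat x-\theta\|^2\le(\log n)^{C_0}\,\mathcal O$;*

*ii) $\sum_\chi\min\{\sigma^2,\langle\theta,\chi\rangle^2\}\le(\log n)^{C_0}\,\mathcal O$.*

*Proof.* Choose $\lambda$ with $\|x_\lambda-\theta\|^2\le\mathcal O$. If $\mu<\mu_0$, replace $\lambda$ by the parameter with $\mu=\mu_0$. By Lemmas 4.2 and 4.3, we now have $\mu\ge\mu_0$ and $\sigma^2(\|h\|^2+N)\lesssim\mathcal O$.

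i) The solution $\hat x$ lies on the regularization path. Either $D(b,\hat x)=\tau$, or $\hat x=\bar b$ and $D(b,x_\lambda)\le D(b,\hat x)\le\tau$. In both cases Lemma 5.2 gives

$$|D(b,x_\lambda)-D(b,\hat x)|\le|D(b,x_\lambda)-\tau|\lesssim\mathcal O.$$

Lemma 5.1 yields $\|\hat x-x_\lambda\|^2\lesssim\mathcal O$, and i) follows.

ii) We have

$$\min\{1,\langle g,\chi\rangle^2\}\le2\min\{1,|\langle f,\chi\rangle|\}+2\langle h,\chi\rangle^2 .$$

Summing over $\chi$ and applying Theorem 3.6 proves ii). $\square$

The sum in ii) is the ideal risk of keeping or discarding each tensor Haar coefficient at noise level $\sigma$. Thus, up to logarithms and the term $\sigma^2\sqrt n$, no tuning of the total variation improves on this benchmark.

## 6 Examples

Both examples use Gaussian noise with $\sigma=1$.

### 6.1 The additive term

Let $\theta$ equal $N$ at one pixel and $0$ elsewhere. Lemma 4.3 with $\tilde g=g$ gives $\inf_\lambda\|x_\lambda-\theta\|^2\lesssim1$ w.o.p.

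With probability at least $c$ we also have $\|\xi\|^2\le n-\sqrt n$. Then $\theta$ is feasible, so $TV(\hat x)\le TV(\theta)$. Since $\theta$ has at most four jumps, $v=\hat x-\theta$ satisfies $TV(v)\le C\|v\|$. Hence $|\langle\xi,v\rangle|\lesssim\|v\|$ by (6).

W.o.p. no constant image is feasible, so $\|\xi-v\|^2=n$. This gives $\|v\|^2-2\langle\xi,v\rangle\ge\sqrt n$, and therefore $\|\hat x-\theta\|^2\ge\sqrt n/2$. The order $\sqrt n$ of the additive term in (5) is thus optimal up to logarithms.

### 6.2 Three dimensions

The next example uses freely movable voxels in a monotone array. A related effect governs isotonic regression in higher dimensions [9].

**Theorem 6.1.** *Let $N$ be a large power of two and $n=N^3$. On the grid $\{1,\dots,N\}^3$ with the anisotropic total variation, let $\theta_i=s(i_1+i_2+i_3)$ with $s=N^{-1/2}$. Then, w.o.p., every solution $\hat x$ of (1) satisfies*

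$$\|\hat x-\theta\|^2\ge c\,n^{5/6},\qquad\text{whereas}\qquad\inf_{\lambda>0}\|x_\lambda-\theta\|^2\lesssim n^{9/11}.$$

*Proof.* 1. *Lower bound.* Let $m=\lfloor c_1\sqrt N\rfloor$ with a small constant $c_1$. Define $\theta^\circ$ like $\theta$, but with each coordinate clipped to $[2m,N-2m]$. Obtain $x^\circ$ from $\theta^\circ$ by adding $s\operatorname{sign}\xi_i$ at those voxels of $(2m,N-2m)^3$ whose coordinate sum is even.

Then $x^\circ$ is nondecreasing in each coordinate, so $TV(x^\circ)=3N^2s(N-4m)$. Moreover $\|\theta^\circ-\theta\|^2\le Cs^2m^3N^2\le Cc_1^3sn$. W.o.p. the added signs reduce the squared residual by at least $sn/2$, and

$$\|b-x^\circ\|^2\le n-sn/2+Cc_1^3sn+o(sn)<n.$$

Hence $TV(\hat x)\le TV(x^\circ)$.

On each of the $3N^2$ grid lines, take the mean of the last $m$ values of $x$ minus the mean of the first $m$ values. Let $J(x)$ be the sum of these differences. The linear functional $J$ satisfies $J\le TV$ and $J(\theta)=3N^2s(N-m)$, and its norm is at most $CN/\sqrt m$. Thus $J(\theta-\hat x)\ge9N^2sm$, which gives

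$$\|\hat x-\theta\|^2\ge cs^2N^2m^3\ge cN^{5/2}.$$

2\. *Upper bound.* Applying (6) in each slice and (P1) to the slice sums gives $|\langle\xi-\bar\xi,u\rangle|\le2L^5TV(u)$ for all $u$. Let $\mu=1/\lambda=L^6$. Let $v$ minimize

$$\tfrac12\|v-(\xi-\bar\xi)\|^2+\mu\sum|s+\nabla v|,$$

where the sum runs over all forward differences on the periodic grid.

Delete the wrap-around edges from the optimality condition. This shows that $\theta+v$ is the ordinary penalized solution for data within distance $C\mu N+\sqrt n|\bar\xi|$ of $b$. The solution map is nonexpansive, so $\|x_\lambda-\theta\|\lesssim\|v\|+N$.

The dual variable of the periodic problem equals $\operatorname{sign}\nabla v$ wherever $|\nabla v|>s$. Testing the optimality condition with $v$ and with $v^3$ therefore gives

$$\|v\|^2+\tfrac\mu2TV(v)\le6\mu sn,\qquad\sum_iv_i^4\le C\mu s\|v\|^2\lesssim s^2n.$$

Let $\Pi$ average over dyadic cubes of side $\ell$. Then $\|v-\Pi v\|_1\le C\ell\,TV(v)\le C\ell sn$. By Hölder's inequality,

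$$\|v-\Pi v\|^2\le\|v-\Pi v\|_1^{2/3}\,\|v-\Pi v\|_4^{4/3}\lesssim n\ell^{2/3}s^{4/3}.$$

The field $v$ is stationary and sums to zero, so $\mathbb Ev=0$. Each of the $n/\ell^3$ orthonormal coefficients of $\Pi v$ is thus a centered $1$-Lipschitz function of $\xi$. Gaussian concentration gives $\|\Pi v\|^2\lesssim n/\ell^3$ w.o.p.

Choosing $\ell$ of order $s^{-4/11}$, we obtain $\|v\|^2\lesssim ns^{12/11}=n^{9/11}$. Since $N^2\le n^{9/11}$, the proof is complete. $\square$

## 7 Summary and Conclusions

For anisotropic total variation denoising in the plane, the constraints (1) and (2), (4) select a parameter that is as good as the best one for the individual image, up to a power of $\log n$ and a term of order $\sigma^2\sqrt n$. For Gamma noise this requires a bounded dynamic range. For Gaussian noise the additive term is necessary, and the statement is false in three dimensions.

The following questions remain open:

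* We have not tried to optimize $C_0$, and we do not know whether a constant factor suffices.
* The proof uses the coarea formula and the identity as forward operator. It does not cover the isotropic discrete total variation or deblurring.
* The shifts in Sections 3 and 4 require the noise in (7) to be identically distributed. This holds for the I-divergence with multiplicative noise, but not for Poisson data.

## A Appendix: Auxiliary Lemmata

We fix a window $W$ with $W^*\subset\Omega$. Lengths, distances and areas are rescaled unless $|W|$ appears explicitly.

**Lemma A.1.** *Let $E$ be tame in $W$ with arc $\Gamma$, let $X\in\Gamma\cap5W$, and let $0<r\le1$. Then $E$ and its complement each have area at least $r^2/M_0$ in the disc of radius $r$ about $X$.*

*Proof.* Let $\Gamma^-$ and $\Gamma^+$ be the parts of $\Gamma$ before and after $X$. For almost every $s<r$, the circle of radius $s$ meets $\Gamma$ transversally in finitely many points. Going around the circle counterclockwise, $1_E$ jumps by $+1$ at outward crossings and by $-1$ at inward crossings. The jumps at points of $\Gamma^+$ sum to $1$.

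Consider the gaps between consecutive crossings that have one end on $\Gamma^-$ and the other on $\Gamma^+$. If $1_E$ had the same value on all these gaps, the jumps at points of $\Gamma^+$ would sum to $0$. So one such gap lies in $E$ and another lies in the complement. By tameness each has length at least $2s/M_0$. Integration over $s$ proves the claim. $\square$

**Lemma A.2.** *Let $E$ and $E^\circ$ be tame in $W$, with arcs $\Gamma$ and $\Gamma^\circ$, and let $|(E\triangle E^\circ)\cap20W|\le2\eta|W|$. Let $\alpha^\circ\subset5W$ run along $\Gamma^\circ$, in either direction, between vertices $X_1^\circ$ and $X_2^\circ$ at distance at least $1/k$. Then the following hold:*

*i) Nearest points $X_j$ of $X_j^\circ$ on $\Gamma$ exist, are vertices, and lie within distance $\delta$.*

*ii) If $\alpha$ runs along $\Gamma$ from $X_1$ to $X_2$, then the winding number $u$ of $\alpha+[X_2,X_2^\circ]-\alpha^\circ+[X_1^\circ,X_1]$ satisfies $\|u\|\le\sqrt{|W|}/k$.*

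*iii) The path $\alpha$ follows the orientation of $\Gamma$ if and only if $\alpha^\circ$ follows that of $\Gamma^\circ$.*

*Proof.* i) We may assume $4\eta<\delta^2/M_0$. By Lemma A.1 for $E^\circ$, the disc of radius $\delta$ about any point of $\alpha^\circ$ meets both $E$ and its complement. Hence it meets $\Gamma$. The point of a lattice edge nearest to a given vertex is itself a vertex.

ii) The length of $\alpha^\circ$ is at most $8M_0$. Divide it into at most $16M_0/\delta$ pieces with lengths in $[\delta/2,\delta]$. Join each division point to a nearest point of $\Gamma$, and join consecutive nearest points along $\Gamma$.

This writes $u$ as a sum of winding numbers of rectilinear loops of length at most $CM_0\delta$. By the row and column argument of Lemma 2.1, each has rescaled $L^2$-norm at most $CM_0\delta$. By the tameness of $E^\circ$, every point lies in at most $CM_0^2$ of their supports. The squared rescaled norm of $u$ is therefore at most

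$$CM_0^2\cdot\frac{M_0}\delta\cdot M_0^2\delta^2=CM_0^5\delta.\tag{17}$$

This is less than $k^{-2}$ for small $\delta$.

iii) Choose a point of $\alpha^\circ$ at distance at least $1/(2k)$ from both ends. Let $\mathcal B$ be the disc of radius $r=1/(10kM_0)$ about it. We may assume $\delta\le r$.

Any two points of $\Gamma\cap\mathcal B$ are joined by a subarc that is too short to reach $X_1$ or $X_2$. Hence $\alpha$ covers $\Gamma\cap\mathcal B$ with a single oriented multiplicity $m\in\{0,\pm1\}$. Likewise $\alpha^\circ$ covers $\Gamma^\circ\cap\mathcal B$ with a multiplicity $\mathfrak s=\pm1$. In $\mathcal B$ we therefore have

$$u=m1_E-\mathfrak s1_{E^\circ}+\text{const}.$$

Suppose $m\ne\mathfrak s$. Then $u$ takes different integer values on $\mathcal B\cap E\cap E^\circ$ and on $\mathcal B\setminus(E\cup E^\circ)$. By Lemma A.1, both sets have area at least $r^2/(2M_0)$. This contradicts (17) for small $\delta$. $\square$
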